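# Limits to shielding by designed species pools in MacArthur's resource-competition model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-dimensional MacArthur model, a pool of $\alpha N$ species shields itself from heterogeneous influxes of $N$ resources when a system of linear equations has a non-negative solution. For random pools this happens above a critical diversity $\alpha_c$, calculated by Tikhonov and Monasson and by Landmann and Engel. We ask how far design can lower this line when each species uses at least a fixed fraction $p$ of the resources and the pool is chosen before the Gaussian influxes are drawn. We prove that, as $N\to\infty$, no such pool lowers it by more than a factor $e$. For $p=1/2$, a Hadamard pool attains our bound at $\alpha=2$ and saves a factor $2.59$. We also determine, for every $p$, the exact line reachable by adding $o(N)$ designed species to a random pool. Any point strictly on its shielded side is reached with a bounded number of added species. At small heterogeneity they move the transition from $\alpha=2$ to $\alpha=1$.

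## Introduction

Large ecosystems are often modelled by drawing the traits of their species at random. This leaves open how much better an evolved or engineered community could perform. In MacArthur's model [1] the question has a quantitative form. Tikhonov and Monasson [2] found that a sufficiently diverse random pool makes all resources equally available although their influxes differ. Landmann and Engel [3,4] identified this shielded phase with the solvability of linear equations in non-negative variables, and recovered its boundary by a replica calculation. Their criterion makes sense for any pool, so one can optimize over pools.

Earlier results give limited information on this optimization. Wagner and Welzl [5] showed that independent points from a continuous distribution cannot typically enclose a given point below the Cover–Wendel ratio $2$. Designed pools are not subject to that restriction. Volume bounds for polytopes with few vertices [6] do apply to every pool, but they bound the required diversity only by a power of $\alpha_c$. Closer to our method are two sharp results on polytopes containing a ball. Böröczky and Schneider [7] treated the mean width of simplices. Ivanov [8] recently bounded the norms of vertices by a Gaussian argument that is sharp for the cube. We need a bound on the mean width for every number of facets.

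In this letter we derive such a bound from the competitive exclusion principle and give pools that attain it. We then consider random pools supplemented by a few designed species. Posfai, Taillefumier and Wingreen [9] observed that a keystone species can bring a given supply into the convex hull of the strategies. Our keystone species are chosen without knowledge of the supply, and we find exactly how far they can shift the phase boundary.

## The model

There are $N$ resources and $S$ species, with $S/N\to\alpha$. The strategies $\sigma_\mu\in[0,1]^N$ are the rows of a matrix $\sigma$. The influxes are
$$R=\mathbf 1+\frac{r}{\sqrt N}\,g,$$
where $r>0$ is fixed and $g$ is a standard Gaussian vector independent of $\sigma$. Following [3], we call the pool *shielded* if
$$\sigma^Tn=R\quad\text{for some }n\ge0. \tag{1}$$

Some restriction on the strategies is needed, since $N$ pure specialists shield every positive influx. Fix $p\in(0,1)$. A pool has *width $p$* if $\chi_\mu:=\sum_i\sigma_{\mu i}\ge(p-o(1))N$ for all but $o(N)$ species. The *random pool* of [2,3] has independent Bernoulli($p$) entries. It has width $p$ with probability tending to one (w.h.p.). Our results depend on $p$ and $r$ through
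$$\rho^2=\frac{p}{1-p}\,r^2 .$$

Let $Z$ be standard normal with density $\varphi$, and put
$$H(\kappa)=\mathbb P(Z>\kappa),\qquad \psi(\kappa)=\mathbb E(Z-\kappa)_+,\qquad \varepsilon(\kappa)=\frac{\psi(\kappa)}{H(\kappa)} .$$
Then $\psi=\varphi-\kappa H$ and $I(\kappa):=\mathbb E(Z-\kappa)_+^2=H-\kappa\psi$. For $\alpha>1$ define $\kappa$ and $Q$ by
$$\alpha H(\kappa)=1,\qquad Q(\alpha)=\frac{\kappa}{\varepsilon(\kappa)}. \tag{2}$$
The critical line of [2,3] is $\rho^2=\kappa^2/(1-\alpha_c I(\kappa))$. Since $1-\alpha I=\kappa\varepsilon$, it reads
$$\rho^2=Q(\alpha_c). \tag{3}$$
We use (3) only as the definition of $\alpha_c$. No proof below relies on the replica calculation.

The function $Q$ is increasing and vanishes at $\alpha=2$. In the supplement we show that
$$Q+\alpha Q'=\frac1{\varepsilon(\kappa)^2},\qquad 1<\alpha Q'<2,\qquad Q(\alpha)+\alpha Q'(\alpha)<Q(e\alpha). \tag{4}$$

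Throughout, $|\cdot|$ is the Euclidean norm. We use Gaussian concentration in the form $\mathbb P(F(g)<\mathbb EF(g)-t)\le e^{-t^2/2\ell^2}$ for $\ell$-Lipschitz $F$.

## A bound for arbitrary pools

**Theorem 1.** *Consider any pool of width $p$. If $\alpha\le1$, or if $\alpha>1$ and*
$$\rho^2>Q(\alpha)+\alpha Q'(\alpha), \tag{5}$$
*then the probability of shielding is exponentially small in $N$. In particular, this holds whenever $\alpha\le\alpha_c/e$.*

Cavity calculations for random pools represent abundances as truncated Gaussians [10]. The proof rests on a conditional version of this representation that is exact for every pool. Counting simplicial cells from their vertices, as we do, goes back at least to Coxeter, Few and Rogers [11]; see also [8].

**Lemma 1.** *Let unit vectors $u_1,\dots,u_m$ positively span $\mathbb R^d$, let $c_j>0$, and put*
$$L(x)=\min\Big\{\sum_jc_j\lambda_j:\ \lambda\ge0,\ \sum_j\lambda_ju_j=x\Big\}.$$
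*For standard Gaussian $g\in\mathbb R^d$ and every $a>0$,*
$$\mathbb EL(g)\ge ad-\sum_j\sup_\theta\big[aH(\theta)-c_j\psi(\theta)\big]. \tag{6}$$

*Proof.* Both sides are continuous in $c$. We may therefore assume that $\sum c_jz_j\ne0$ for every linear dependence $\sum z_ju_j=0$ of minimal support. An optimal $\lambda$ is then supported on independent vectors, since otherwise moving along such a dependence would lower the cost. Applied to the midpoint of two optima, this shows that the optimum $\lambda(x)$ is unique. Outside finitely many hyperplanes it has exactly $d$ positive entries.

By linear programming duality there is a $y$ with $u_k\cdot y\le c_k$ for all $k$ and with equality on the support of $\lambda(x)$. If $\lambda_j(x)>0$, the same $y$ certifies that
$$\lambda(x+tu_j)=\lambda(x)+t\,e_j\qquad\text{for all }t\ge-\lambda_j(x),$$
where $e_j$ is the $j$-th coordinate vector. Write $x=x^\perp+zu_j$ with $x^\perp\perp u_j$. It follows that
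$$\lambda_j(x)=\big(z-\theta_j(x^\perp)\big)_+$$
for some $\theta_j(x^\perp)\in\mathbb R\cup\{+\infty\}$.

For $x=g$, the variable $z$ is standard normal and independent of $\theta_j$. Counting the positive entries and summing their costs gives
$$d=\sum_j\mathbb EH(\theta_j),\qquad \mathbb EL(g)=\sum_jc_j\,\mathbb E\psi(\theta_j).$$
Subtracting $a$ times the first identity from the second proves (6). ∎

*Proof of Theorem 1.* Let $\alpha>1$, and let $p_N\to p$ be such that $\chi_\mu\ge p_NN$ apart from $o(N)$ exceptions. Let $P$ project onto the orthogonal complement of $\mathbf 1$ and the exceptional strategies. This space has dimension $d=N-o(N)$. For the remaining species,
$$\Big|\frac{P\sigma_\mu}{\chi_\mu}\Big|^2\le\frac{|\sigma_\mu|^2}{\chi_\mu^2}-\frac1N\le\frac{1-p_N}{p_NN}.$$
Hence $v_\mu=\sqrt{p_NN/(1-p_N)}\,P\sigma_\mu/\chi_\mu$ has norm at most one.

Suppose $n$ solves (1). Put $\rho_N=r\sqrt{p_N/(1-p_N)}$ and $\lambda_\mu=n_\mu\chi_\mu/\rho_N$. Projecting (1), and separately summing its coordinates, gives
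$$\sum_\mu\lambda_\mu v_\mu=Pg,\qquad \sum_\mu\lambda_\mu\le\frac1{\rho_N}\sum_iR_i .$$

Define $L$ from the nonzero $v_\mu$, normalized to unit length and given price $1$. Add an orthonormal basis and its negative, all at price $M$. Shielding then implies
$$L(Pg)\le\frac1{\rho_N}\sum_iR_i. \tag{7}$$

Apply Lemma 1 with $a=H(\kappa)/\varphi(\kappa)$. The derivative of $aH-\psi$ is $H-a\varphi$, and $H/\varphi$ is decreasing. The supremum at price $1$ is therefore attained at $\kappa$, and it is non-negative.

The supremum $\eta_M$ at price $M$ tends to zero as $M\to\infty$. Indeed, $\varepsilon$ is decreasing, so once $M\varepsilon(T)\ge a$ we have $aH-M\psi\le0$ below $T$ and $aH-M\psi\le aH(T)$ above $T$. Using $\alpha H(\kappa)=1$, we obtain
$$\frac{\mathbb EL(Pg)}N\ge a-\alpha\big[aH(\kappa)-\psi(\kappa)\big]-2\eta_M-o(1)=\varepsilon(\kappa)-2\eta_M-o(1).$$

By (4), condition (5) says that $\varepsilon(\kappa)>1/\rho$. Fix $M$ with $\varepsilon(\kappa)-2\eta_M>1/\rho$. The function $L$ is subadditive and at most $M\sqrt d\,|x|$, so it is $M\sqrt d$-Lipschitz. The sum $\sum_iR_i$ is Gaussian with mean $N$ and variance $r^2$. By concentration, (7) has exponentially small probability.

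If $\alpha\le1$, add species until $\alpha$ slightly exceeds one and use $\varepsilon(\kappa)\to\infty$ as $\alpha\downarrow1$. The last assertion follows from (3) and (4). ∎

## Pools that attain the bound

Let $\mu_q$ be the expected maximum of $q$ independent standard normal variables.

**Theorem 2.** *Let $q\ge2$ be a power of two. Along $N=(q-1)2^j$, $j\to\infty$, there are binary pools of width $1/2$ with $\alpha=q/(q-1)$ that are shielded w.h.p. whenever*
$$r<\frac1{\mu_q}\sqrt{\frac{q-1}q}. \tag{8}$$

*Proof.* Delete the constant column of the Sylvester–Hadamard matrix of order $q$, and call the rows $s_1,\dots,s_q$. They satisfy
$$\sum_as_a=0,\qquad s_a\cdot s_b=q\delta_{ab}-1,\qquad \sum_as_as_a^T=q\,\mathrm{Id}.$$
Let $h$ run through the rows of the Sylvester–Hadamard matrix of order $2^j$. Put $V_{ah}=s_a\otimes h$ and take the $S=q2^j$ strategies $(\mathbf 1+V_{ah})/2$. All but $q$ of them use exactly half of the resources, and $\sum V_{ah}V_{ah}^T=S\,\mathrm{Id}$.

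The variables $Z_{ah}=V_{ah}\cdot g/\sqrt N$ are standard normal. They are independent for different $h$ and have correlation $-1/(q-1)$ within each $h$. For $t\ge0$, set
$$\frac{n_{ah}}2=\frac rS\Big(Z_{ah}-\min_bZ_{bh}\Big)+t\ \ge0 .$$
Then
$$\sigma^Tn=\frac r{\sqrt N}\,g+\Big(St+\frac r{2^j}\sum_h\big(-\min_bZ_{bh}\big)\Big)\mathbf 1 .$$
The average over $h$ converges to $\sqrt{q/(q-1)}\,\mu_q$. Under (8), w.h.p. some $t\ge0$ makes the bracket equal to one. ∎

For $q=2$, condition (8) is $r^2<\pi/2$. Since $\rho=r$ and $\varepsilon(0)^{-2}=\pi/2$, this matches Theorem 1 exactly. At this heterogeneity, (3) gives $\alpha_c\approx5.19$. The largest factor by which design can lower the critical diversity thus lies between $2.59$ and $e$.

As $q\to\infty$, both $\mu_q$ and $\varepsilon(\kappa)$ are asymptotic to $\sqrt{2\log q}$. For $p=1/2$ the bound on $r$ is therefore also asymptotically exact as $\alpha\downarrow1$.

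## The critical line with keystone species

We now keep the random pool and add a few species. Their strategies may depend on the pool, but not on $g$.

**Theorem 3.** *Consider the random pool with $p\in(0,1)$ and $\alpha>1$.*

*(a) If $\rho^2<Q(\alpha)+1/\alpha$, one can add $K=K(\alpha,p,r)$ binary species, each using $(p+o(1))N$ resources, so that the enlarged pool is shielded w.h.p.*

*(b) If $\rho^2>Q(\alpha)+1/\alpha$, then after adding any $o(N)$ species, of any widths, the enlarged pool is w.h.p. not shielded.*

The added species in (a) prefer resources that the random pool happens to underuse. They approximately cancel the sum of the centred random strategies. This is the classical way of turning a spanning set into a positively spanning one [12]. Theorem 3 determines how much heterogeneity the resulting pool withstands, and shows that no other choice of $o(N)$ species does better. In the solution we construct, the added species carry only a fraction $O(N^{-1/2})$ of the total abundance.

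The proof is in the supplement. Its main point for (b) is a Farkas vector whose average over the influxes is exactly zero. No direction chosen before the influxes can then be used against it.

The table lists the critical values of $\rho^2$.

| $\alpha$ | Random pool, $Q$ | With keystones, $Q+1/\alpha$ | Bound for all pools, $Q+\alpha Q'$ |
|---|---|---|---|
| 1.5 | none | 0.23 | 1.05 |
| 2 | 0 | 0.50 | 1.57 |
| 5 | 1.51 | 1.71 | 3.21 |
| 10 | 2.71 | 2.81 | 4.46 |

## Conclusion

The function $Q$ that describes random pools also controls designed ones. Adding $o(N)$ species can move the boundary to $\rho^2=Q+1/\alpha$ and no further. Redesigning the whole pool at fixed width cannot move it beyond $Q+\alpha Q'<Q+2$. The required diversity, which grows exponentially in $\rho^2$, can therefore be reduced by at most a factor $e$.

We have determined the optimum over all pools exactly only at $p=1/2$, $\alpha=2$. In particular, it remains open whether the factor saved by design tends to one at large heterogeneity.

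---

# Supplementary material

## Properties of the function Q

Let $X$ have the law of $Z-\kappa$ conditioned on $Z>\kappa$. Then
$$\mathbb EX=\varepsilon,\qquad \mathbb EX^2=1-\kappa\varepsilon,\qquad \frac{d\varepsilon}{d\kappa}=\varepsilon(\kappa+\varepsilon)-1=-\operatorname{Var}X<0.$$
Since $d\log\alpha/d\kappa=\kappa+\varepsilon$, differentiating $Q=\kappa/\varepsilon$ gives
$$\alpha Q'=\frac{dQ}{d\log\alpha}=\frac{1-\kappa\varepsilon}{\varepsilon^2}=\frac{\mathbb EX^2}{(\mathbb EX)^2}>1 .$$
In particular, $Q+\alpha Q'=\varepsilon^{-2}$.

The density $f_\kappa$ of $X/\varepsilon$ has mean one and is proportional to $\exp(-\kappa\varepsilon t-\varepsilon^2t^2/2)$ on $t>0$. For $\kappa_2>\kappa_1$, the function $\log(f_{\kappa_2}/f_{\kappa_1})$ is quadratic with a leading coefficient $c>0$. The two densities have equal mass and equal mean, so
$$0<\int(f_{\kappa_2}-f_{\kappa_1})\log\frac{f_{\kappa_2}}{f_{\kappa_1}}\,dt=c\int t^2(f_{\kappa_2}-f_{\kappa_1})\,dt .$$
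Thus $\alpha Q'$ is strictly increasing. Its limit is $2$, because $\kappa\varepsilon\to1$ and $\varepsilon\to0$ as $\kappa\to\infty$, so that $f_\kappa$ tends to the exponential density.

It follows that $Q$ is strictly convex in $\log\alpha$. Comparing it with its tangent one unit further on gives $Q(e\alpha)>Q(\alpha)+\alpha Q'(\alpha)$. This proves (4).

## Removing small residuals

From now on $\sigma$ is the random pool, $\alpha>1$, and
$$A_{\mu i}=\frac{\sigma_{\mu i}-p}{\sqrt{p(1-p)N}} .$$
Constants $c,C>0$ depend only on $\alpha,p,r$ and may change from line to line. The first lemma is a standard form of Kashin's representation; compare [13].

**Lemma 2.** *W.h.p. $\|A\|\le C$ and the following statements hold.*

*(i) Every $v\in\mathbb R^N$ equals $A^Tw$ for some $w$ with $\|w\|_\infty\le C|v|/\sqrt N$.*

*(ii) For every $v\in\mathbb R^S$ there is a $u$ with $|u|\le C|v|$ and $\|Au-v\|_\infty\le C|v|/\sqrt N$.*

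*Proof.* The norm bound is standard for bounded independent entries. By [14, Theorem 1.1], an $n_1\times n_2$ matrix with $n_1\ge n_2$ and i.i.d. centred subgaussian entries of variance one satisfies
$$\mathbb P\big(s_{\min}\le t(\sqrt{n_1}-\sqrt{n_2-1})\big)\le(Ct)^{n_1-n_2+1}+e^{-cn_1}.$$
Take $t$ small, and then $k=\lfloor\eta N\rfloor$ with $\eta$ small. A union bound shows that w.h.p., for every set $J$ of $k$ rows, both $A_{J^c}$ and $A_J^T$ have smallest singular value at least $c$.

If $J$ indexes the $k$ entries of largest modulus of a vector $v$, then $|v_{J^c}|\le\|v\|_1/\sqrt k$. Applying this to $Ay$ and to $\nu$ yields
$$|y|\le\frac{C\|Ay\|_1}{\sqrt N},\qquad |\nu|\le C\Big(|A^T\nu|+\frac{\|\nu\|_1}{\sqrt N}\Big)$$
for all $y$ and $\nu$. Each inequality compares the support function of the unit ball with that of a convex set. The corresponding inclusions are (i) and (ii). ∎

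## Approximate primal and dual solutions

With $\kappa$ as in (2), define
$$b^2=Q+\frac1\alpha=\frac{\kappa+\psi}{\varepsilon},\qquad \tau=\frac1{b\varepsilon},\qquad s=\tau\psi .$$
Here $\kappa+\psi(\kappa)=\psi(-\kappa)>0$, and we take $b>0$. Then $\tau(\kappa+\psi)=b$ and $\alpha s=1/b$. Let $\xi\in\mathbb R^N$ be a further independent standard Gaussian vector.

**Lemma 3.** *For each $\delta\in(0,1)$ there are a constant $M$ and vectors $y\in\mathbb R^N$ and $\nu,x\in\mathbb R^S$, depending on $(A,g,\xi)$, with the following properties. Always $\nu_\mu\ge-s$ and $x_\mu\le b$. W.h.p.,*
$$\begin{gathered}|A^T\nu-g|\le\delta\sqrt N,\qquad |Ay-x|\le\delta\sqrt N,\qquad \Big|\sum_\mu\nu_\mu\Big|\le\delta N,\\ g\cdot y\ge(1-\delta)N,\qquad |g|+|x|+|y|\le C\sqrt N,\qquad \sum_{\mu:\,|x_\mu|>M}x_\mu^2\le\delta^2N,\end{gathered} \tag{S1}$$
*with $C$ independent of $\delta$. If $x'$ is computed from the same $A$ and an independent copy of $(g,\xi)$, then $x\cdot x'/N\to0$ in probability.*

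We use approximate message passing and Bolthausen's convergence argument [15]. We need the following state evolution theorem [16, Theorem 2.4 and its rectangular version in Sec. 2.3].

Let $\gamma$ be a finite family of independent standard Gaussian vectors in $\mathbb R^N$, independent of $A$. For Lipschitz functions $F_t$ and $f$, applied coordinatewise, consider
$$\begin{aligned}y^t&=F_t(u^0,\dots,u^{t-1},\gamma),& z^t&=Ay^t-\sum_{j<t}\mathbb E[\partial_jF_t]\,\nu^j,\\ \nu^t&=f(z^t),& u^t&=A^T\nu^t-\alpha\,\mathbb E[f'(Z^t)]\,y^t .\end{aligned}$$
Expectations refer to centred Gaussian families $(Z^t)$ and $(U^t)$. The family $(U^t)$ is independent of a coordinate $\Gamma$ of $\gamma$. With $Y^t=F_t(U^0,\dots,U^{t-1},\Gamma)$, the covariances are
$$\mathbb EZ^jZ^t=\mathbb EY^jY^t,\qquad \mathbb EU^jU^t=\alpha\,\mathbb Ef(Z^j)f(Z^t).$$
Suppose these covariance matrices are nonsingular. Then, for any fixed number of steps, the empirical laws of the coordinates of $(z^t)_t$ and of $((u^t)_t,\gamma)$ converge almost surely to these Gaussian laws in Wasserstein-2 distance.

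*Proof of Lemma 3.* Take $f(z)=(z-\tau\kappa)_+-s$. Then $\mathbb Ef(\tau Z)=0$ and
$$\alpha\mathbb Ef'(\tau Z)=\alpha\mathbb Ef'(\tau Z)^2=1,\qquad \alpha\mathbb Ef(\tau Z)^2=\tau^2(1-\kappa\varepsilon-\varepsilon\psi)=\tau^2-1 .$$
In particular $\tau>1$. Start from $y^0=g+\sqrt{\tau^2-1}\,\xi$ and $\nu^{-1}=0$, and iterate
$$z^t=Ay^t+\nu^{t-1},\qquad \nu^t=f(z^t),\qquad u^t=A^T\nu^t-y^t,\qquad y^{t+1}=g-u^t .$$
By induction every $Z^t$ has variance $\tau^2$, so this iteration has the stated form.

Nonsingularity also follows by induction. If $(U^j)_{j<t}$ is nondegenerate, then so are $(Y^j)_{j\le t}$ and $(Z^j)_{j\le t}$. The variables $f(Z^j)$ are then linearly independent, so $(U^j)_{j\le t}$ is nondegenerate.

Put $q_t=\mathbb EY^tY^{t+1}$, so that $q_0=1$. If $a_k$ are the normalized Hermite coefficients of $f(\tau\,\cdot)$, then
$$q_{t+1}=\Phi(q_t),\qquad \Phi(q)=1+\alpha\sum_{k\ge1}a_k^2\,(q/\tau^2)^k .$$
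On $[0,\tau^2]$ the function $\Phi$ is increasing and strictly convex, with $\Phi(\tau^2)=\tau^2$ and $\Phi'(\tau^2)=\alpha\mathbb Ef'(\tau Z)^2=1$. Hence $\Phi(q)>q$ for $q<\tau^2$, and $q_t\uparrow\tau^2$.

Take $y=y^t$, $\nu=\nu^t$ and $x=z^t-\nu^t=\min(z^t,\tau\kappa)+s$. Then $\nu\ge-s$, $x\le b$, and
$$A^T\nu-g=y^t-y^{t+1},\qquad Ay-x=\nu^t-\nu^{t-1}.$$
Both squared norms, divided by $N$, converge to $2(\tau^2-q_t)$. This is below $\delta^2$ for a large fixed $t$. The rest of (S1) follows from state evolution, since $g\cdot y/N\to1$ and the limiting marginal laws do not depend on $t$.

Finally, append a second run, driven by $(g',\xi')$, to the same iteration. Its initial variable is uncorrelated with all $Y^j$ of the first run. Because $\mathbb Ef(\tau Z)=0$, all covariances between the two runs vanish by induction. The limit of $x$ has mean zero, so $x\cdot x'/N\to0$. ∎

## Construction of the keystone species

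We prove Theorem 3(a), so $\rho<b$. Fix a small $\delta>0$.

The vector $a=-A^T\mathbf 1$ has i.i.d. entries with bounded fourth moments, converging in law to a centred Gaussian. Let $\hat a$ be $a$ with its entries clipped to $[-T,T]$, and put $\beta=\min(p,1-p)/T$. Given $A$, draw $K$ binary strategies independently, each using resource $i$ with probability $p+\beta\hat a_i$. Since $N^{-1}\sum_i\hat a_i\to0$, each uses $(p+o(1))N$ resources w.h.p.

Centre and scale these strategies like the rows of $A$, and call the results $A'_1,\dots,A'_K$. With $\omega=\sqrt{p(1-p)N}/(K\beta)$, the vector
$$\zeta=A^T\mathbf 1+\omega\sum_kA'_k$$
has i.i.d. entries with bounded fourth moments, and
$$\mathbb E\zeta_i^2\le\frac C{T^2}+\frac1{4K\beta^2}.$$
Choose $T$ and then $K$ large, independently of $N$. By Lemma 2(i), w.h.p. $\zeta=A^Tw^0$ with $\|w^0\|_\infty\le\delta$.

Let $B$ be $A$ with the rows $A'_k$ appended. The positive vector $\lambda^0=(\mathbf 1-w^0,\omega,\dots,\omega)$ satisfies $B^T\lambda^0=0$.

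Take $\nu$ from Lemma 3. By Lemma 2(i), $g=A^T(\nu+w)$ with $\|w\|_\infty\le C\delta$. Therefore
$$\lambda=(\nu+w,0,\dots,0)+t\lambda^0$$
solves $B^T\lambda=g$, and it is non-negative for $t\ge t_0=(s+C\delta)/(1-\delta)$. At $t=t_0$,
$$\sum_\mu\lambda_\mu\le(\alpha s+C\delta)N+O(\sqrt N)<\frac N\rho$$
for small $\delta$ and large $N$, because $\alpha s=1/b<1/\rho$.

Increase $t$ until $\sum\lambda_\mu=N/\rho$, and set $n=r\lambda/(N\sqrt{p(1-p)})$. The total demand of the enlarged pool is
$$p\Big(\sum_\mu n_\mu\Big)\mathbf 1+\frac r{\sqrt N}B^T\lambda=R .$$
Since $t=O(1)$, each added species has abundance $O(N^{-1/2})$. ∎

## Optimality of the keystone line

We prove Theorem 3(b), so $\rho>b$. Fix a small $\delta>0$. Let $\mathcal G$ be the event (S1), and write $\mathbb E_A$ for the expectation over $(g,\xi)$ with $A$ fixed.

**A Farkas vector with mean zero.** Put $\bar x=\mathbb E_A[x\mathbb 1_{\mathcal G}]$. With primes denoting an independent copy of $(g,\xi)$,
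$$|\bar x|^2=\mathbb E_A\big[x\cdot x'\,\mathbb 1_{\mathcal G}\mathbb 1_{\mathcal G'}\big].$$
Lemma 3 and bounded convergence give $\mathbb E|\bar x|^2=o(N)$. So w.h.p. the set $J=\{\mu:|\bar x_\mu|>\delta\}$ satisfies $M^2|J|\le\delta^2N$.

Fix an $A$ for which this holds, Lemma 2 holds, $\mathbb P(\mathcal G\mid A)\ge1-\delta$, and all $\chi_\mu\ge(p-o(1))N$. These conditions hold w.h.p.

Let $\tilde x$ be $x$ with its entries in $J$ set to zero. Then $\tilde x\le b$ and $\|\mathbb E_A[\tilde x\mathbb 1_{\mathcal G}]\|_\infty\le\delta$. On $\mathcal G$ we have $|x-\tilde x|\le2\delta\sqrt N$, hence $|Ay-\tilde x|\le3\delta\sqrt N$. Lemma 2(ii) gives a vector $u$ with
$$|u|\le C\delta\sqrt N,\qquad \|A(y-u)-\tilde x\|_\infty\le C\delta .$$
We take the one of least norm, which is a measurable choice.

Set $\tilde y=(y-u)\mathbb 1_{\mathcal G}$ and $\hat y=\tilde y-\mathbb E_A\tilde y$. Since $\|A\,\mathbb E_A\tilde y\|_\infty\le C\delta$, there is a constant $C_0$, independent of $\delta$, such that
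$$A\hat y\le b+C_0\delta,\qquad |\hat y|\le C_0\sqrt N,\qquad \mathbb E_A\hat y=0,\qquad \mathbb E_A[g\cdot\hat y]\ge(1-C_0\delta)N .$$
The first two inequalities hold for every $(g,\xi)$.

Define
$$\Lambda(v)=\max\{v\cdot y:\ Ay\le b+C_0\delta,\ |y|\le C_0\sqrt N\}.$$
This function is non-negative, sublinear and $C_0\sqrt N$-Lipschitz. For every fixed $w$, however large,
$$\mathbb E_A\Lambda(g+w)\ge\mathbb E_A[(g+w)\cdot\hat y]\ge(1-C_0\delta)N .$$
Concentration now gives
$$\mathbb P\big(\Lambda(g+w)<(1-C\delta)N\mid A\big)\le e^{-c\delta^2N}. \tag{S2}$$

**Uniformity over the added species.** Let $W$ be the span of $\mathbf 1$ and the added strategies. It has dimension $k=o(N)$ and does not depend on $g$.

Suppose the enlarged pool is shielded, with abundances $n_\mu$ for the original species. Put $\lambda_\mu=n_\mu N\sqrt{p(1-p)}/r$. Then
$$A^T\lambda=g+w\quad\text{for some }w\in W .$$
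The added species have non-negative demand, so $\sum_\mu n_\mu\chi_\mu\le\sum_iR_i$. W.h.p. this gives $\sum\lambda_\mu\le(1+o(1))N/\rho$, and therefore
$$\Lambda(g+w)\le(b+C_0\delta)\sum_\mu\lambda_\mu\le\Big(\frac b\rho+C\delta\Big)N. \tag{S3}$$
W.h.p. $|g|\le2\sqrt N$. Then $w$ lies in the convex body
$$D=\{v\in W:\ \Lambda(v)\le C_1N,\ |v|\le C_1N\}$$
for a constant $C_1$ independent of $\delta$.

By Rogers and Zong [17], a $k$-dimensional convex body $D$ can be covered by at most $O(k^2)\operatorname{vol}(D-D')/\operatorname{vol}(D')$ translates of another convex body $D'$. Take $D'=-\delta D$. We obtain $O(k^2)(1+1/\delta)^k=e^{o(N)}$ points $w_i\in W$, independent of $g$, with
$$D\subset\bigcup_i(w_i-\delta D).$$
By (S2), w.h.p. $\Lambda(g+w_i)\ge(1-C\delta)N$ for all $i$. For some $i$ we have $w_i=w+\delta v$ with $v\in D$. Sublinearity and (S3) then give
$$(1-C\delta)N\le\Lambda(g+w)+\delta\Lambda(v)\le\Big(\frac b\rho+C\delta\Big)N .$$
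Since $b<\rho$, this is impossible for small $\delta$. The enlarged pool is therefore w.h.p. not shielded. ∎
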